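# Optimal Rank-$s$ Deflation for Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflated Dynamics Value Iteration (DDVI) evaluates a policy after splitting a rank-$s$ matrix $E$ off the transition matrix $\mathcal P^\pi$. Lee, Rakhsha, Ryu and Farahmand build $E$ from the $s$ leading eigenvalues and obtain the asymptotic rate $\tilde O(|\gamma\lambda_{s+1}|^k)$. We determine how fast the same iteration can be made over *all* matrices $E$ of rank $s$. For every Markov chain we construct an $E$ whose relative error, in a natural weighted norm, is $O(e^{-c\delta_sk})$ at every iteration. The constants are absolute, and $\delta_s$ is an explicit singular-value gap. No splitting of the same rank has a total error smaller by more than a constant factor. Up to a factor of two in the rank, $\delta_s$ is comparable to the $(s+1)$-th smallest singular value of $I-\gamma\mathcal P^\pi$, which can exceed $1-\gamma|\lambda_{s+1}|$ by an arbitrary factor. We also give a matrix-free construction and the exact optimal asymptotic rate.

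## 1 Introduction

Many planning and reinforcement learning methods repeatedly compute the value function $V^\pi$ of a policy. Value Iteration (VI) does so with error $O(\gamma^k)$ after $k$ steps, so its cost grows with the horizon $1/(1-\gamma)$. Momentum, Anderson mixing and anchoring have all been used to reduce this cost (Appendix A).

Lee et al. (2025) proposed to reduce it by deflation. Their main theorem states that DDVI with a Hotelling, Wielandt or Schur deflation matrix of rank $s$, and no relaxation, has error $\tilde O(|\gamma\lambda_{s+1}|^k)$ as $k\to\infty$. We call these three choices *spectral deflation*. The theorem gives no bound at a finite $k$, and it does not say whether another $E$ of the same rank is faster.

To see why another $E$ might be, consider a deterministic cycle on $n$ states. The eigenvalues of $\gamma\mathcal P^\pi$ are $\gamma e^{2\pi ij/n}$, so removing $s$ of them leaves the rate at $\gamma$. Yet cutting the cycle in $s$ places is also a change of rank $s$, and it removes the whole error in $\lceil n/s\rceil$ steps. Spectral deflation spends one unit of rank on each slow mode. The cuts let modes that oscillate at different frequencies share it.

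We prove that such sharing is possible in every Markov chain, and that it is essentially all that a stable iteration can gain. The proof has two ingredients. The first is *feedback*: choosing $E$ amounts to stabilizing a linear system that has $s$ inputs. The second is a *detector*: a single set of $s$ linear measurements that sees the slow modes at all frequencies.

Section 2 fixes notation, and Section 3 states the optimal rate. Section 4 computes a deflation matrix without eigenvectors. Section 5 treats iterations with unrestricted transients, and Section 6 gives examples. Proofs are in Appendix B.

## 2 Background

**Policy evaluation.** Fix a policy $\pi$ in a Markov decision process with $n$ states and discount factor $0<\gamma<1$. Write $P=\mathcal P^\pi$, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$. The value function solves $(I-\gamma P)V^\pi=r^\pi$. We do not assume that $P$ is irreducible, reversible or diagonalizable.

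**DDVI.** For a relaxation parameter $0<\alpha\le1$, let $A=(1-\alpha)I+\alpha\gamma P$. Given any $E$ with $I-\alpha\gamma E$ invertible, DDVI iterates

$$V^{k+1}=(I-\alpha\gamma E)^{-1}\big(\alpha r^\pi+(A-\alpha\gamma E)V^k\big).$$

Its error is $V^k-V^\pi=M_E^k(V^0-V^\pi)$, where

$$M_E=(I-\alpha\gamma E)^{-1}(A-\alpha\gamma E).$$

If $E$ has rank $s$ and is stored in factored form, a step costs one product with $P$ and $O(ns)$ further operations.

**Weighted norms.** A positive probability vector $\mu$ is *admissible* if $\gamma\mu^\top P\le\mu^\top$. Any positive stationary distribution is admissible. Every chain also has the admissible weight $\mu^\top=\frac{1-\gamma}{n}\mathbf 1^\top(I-\gamma P)^{-1}$, whose smallest entry is $\mu_{\min}\ge(1-\gamma)/n$.

Let $\|f\|_\mu^2=\sum_x\mu(x)|f(x)|^2$. Jensen's inequality gives $\|A\|_\mu\le1$, and

$$\|f\|_\mu\le\|f\|_\infty\le\mu_{\min}^{-1/2}\|f\|_\mu .$$

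In the coordinates $\operatorname{diag}(\mu)^{1/2}f$, the norm $\|\cdot\|_\mu$ becomes the Euclidean norm $\|\cdot\|$. There $A$ is an entrywise nonnegative *contraction*, meaning $\|A\|\le1$.

**Singular-value gaps.** Singular values are taken in these coordinates and listed in increasing order. For $s<n$, define

$$\delta_s=\delta_s(A)=\min_{|z|=1}\sigma_{s+1}(zI-A),\qquad g_s=\sigma_{s+1}(I-\gamma P).$$

For a normal chain and $\alpha=1$, $\delta_s$ is the smallest radius of a closed disc that is centred on the unit circle and contains $s+1$ eigenvalues of $\gamma P$. In that case $\delta_s\ge1-\gamma|\lambda_{s+1}|$.

## 3 Optimal Deflation

### 3.1 Splittings as Feedback

We first describe which iteration matrices DDVI can have.

**Fact 1.** *The matrices $M_E$ with $\operatorname{rank}E\le s$ are exactly the matrices $M$ such that $\operatorname{rank}(A-M)\le s$ and $I-M$ is invertible. The correspondence is*

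$$\alpha\gamma E=(A-M)(I-M)^{-1}.$$

Indeed, the definition of $M_E$ is equivalent to $(I-\alpha\gamma E)(I-M)=I-A$, and $I-A$ is invertible. We may therefore look for a stable matrix $M=A+BF$ in which $B$ has $s$ columns.

### 3.2 Detectors

Let $X$ be a real contraction. A real matrix $C$ is a *$\Lambda$-detector* for $X$ if

$$\big|\,\|Cf\|-\|f\|\,\big|\le\tfrac12\|f\|+\Lambda\|(zI-X)f\|\qquad\text{for all }f\in\mathbb C^n,\ |z|=1.\tag{1}$$

For one fixed $z$, the lowest $s$ singular vectors of $zI-X$ provide such measurements. The main step of the paper is that $s$ measurements suffice for all $z$ together.

**Lemma 3.1.** *A real contraction $X$ with $\delta=\delta_s(X)>0$ has a $\Lambda$-detector with $s$ rows, for a positive integer $\Lambda\le1900/\delta$.*

A detector yields a feedback through a least-squares problem.

**Lemma 3.2.** *Let $A$ be any real contraction and $C$ a $\Lambda$-detector for $A^\top$, with $\Lambda$ a positive integer. Put $h=36\Lambda$ and $B=h^{-1/2}A^hC^\top$. For the system $x_{t+1}=Ax_t+Bu_t$ with $x_0=x$, define*

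$$J_K(x)=\min_{u_0,\dots,u_K}\ \sum_{t=0}^K2^{t/h}\big(\|x_t\|^2/h+\|u_t\|^2\big).$$

*Let $D=1200$ and $K=\lceil Dh\ln(2D^2h^2)\rceil$, and let $Fx$ be the optimal $u_0$ in $J_{K+1}(x)$. Then $F$ is linear, and*

$$\|(A+BF)^k\|\le220\cdot2^{-k/(2h)}\qquad\text{for all }k\ge0.$$

### 3.3 The Optimal Rate of DDVI

**Theorem 3.3.** *Let $P$ be any transition matrix, $\mu$ an admissible weight, $0<\alpha\le1$ and $1\le s<n$.*

*(a) There is a real $E$ of rank at most $s$ such that, for every reward, every $V^0$ and every $k\ge0$,*

$$\|V^k-V^\pi\|_\mu\le220\,e^{-c\,\delta_sk}\,\|V^0-V^\pi\|_\mu ,$$

*where $c>0$ is an absolute constant.*

*(b) Every real or complex $E$ of rank at most $s$ satisfies $\sum_{k\ge0}\|M_E^k\|_\mu\ge1/\delta_s$.*

*(c) Suppose such an $E$ satisfies $\|M_E^k\|_\mu\le\Gamma\varrho^k$ for all $k\ge0$, with $\varrho<1$. If $L=\lceil\log_2(2\Gamma)\rceil$ and $sL<n$, then $1-\varrho\le2L\,\delta_{sL}$.*

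By (a) and (b),

$$\inf_{\operatorname{rank}E\le s}\ \sum_{k\ge0}\|M_E^k\|_\mu=\Theta(1/\delta_s),$$

with constants independent of $P,n,s,\gamma$ and $\alpha$. Part (c) shows that allowing a transient of size $\Gamma$ gains at most factors of order $\log\Gamma$ in rank and rate.

Since $P$ is nonnegative, the minimum over frequencies is essentially decided at $z=1$.

**Theorem 3.4.** *In the setting of Theorem 3.3,*

$$\frac{\alpha}{32}\,g_{\lceil s/2\rceil}\le\delta_s\le\alpha\,g_s .$$

**Corollary 3.5.** *For $\alpha=1$, there is a real $E$ of rank at most $2s-1$ such that, for all $k\ge0$,*

$$\|V^k-V^\pi\|_\infty\le\frac{220}{\sqrt{\mu_{\min}}}\exp\!\Big(-\frac{c}{32}\,\sigma_{s+1}(I-\gamma P)\,k\Big)\|V^0-V^\pi\|_\infty .$$

**Discussion.** Theorem 3.3 uses the same iteration, rank and cost per step as Theorem 3.1 of Lee et al. (2025). It holds from the first step and involves no eigenvector condition number. Its total error is never more than a constant times that of spectral deflation, and Section 6 shows that it can be smaller by an unbounded factor.

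The gain comes from nonreversible dynamics. For a reversible chain with nonnegative spectrum and $\alpha=1$, we have $\delta_s=1-\gamma\lambda_{s+1}$, so (b) shows that spectral deflation was already optimal there. The proof gives $c=5\cdot10^{-6}$, which we have not optimized. The theorem therefore settles the order of the rate, but does not predict performance on small problems.

## 4 Computing the Deflation Matrix

The construction behind Theorem 3.3 uses $\mu$, $O(1/\delta_s)$ partial singular value decompositions and one least-squares problem. With logarithmic losses, products with $P$ and $P^\top$ suffice. The reason is that a random block power iteration produces a detector even when it does not converge to an invariant subspace.

Take $\alpha=1$, and let $c_1,c_2,c_3$ be sufficiently large absolute constants.

> **Algorithm 1: Deflation from a random block** (inputs $s,g,L$)
>
> 1. Set $\ell=\lceil c_1L^2/g\rceil$, $q=\lceil c_2sL\rceil$, $h=72\ell$, $\beta=2^{-1/(4h)}$ and $\bar A=\beta A$.
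> 2. Compute $\nu^\top=\sum_{0\le t<4hL}\mathbf 1^\top\bar A^t$. Perform the remaining steps in the coordinates $\operatorname{diag}(\nu)^{1/2}f$.
> 3. Draw a $q\times n$ standard Gaussian matrix $G$, and set $C=q^{-1/2}G(\bar A^\top)^\ell$.
> 4. Form $B$ and $F$ as in Lemma 3.2 for $\bar A$, with $\Lambda=2\ell$. Set $M=A+BF/\beta$.
> 5. With $p=\lceil c_3hL\rceil$, return $E=\gamma^{-1}(A-M)\sum_{0\le t<p}M^t$, in factored form and in the original coordinates.

**Theorem 4.1.** *Suppose $g_s\ge g$ for some admissible $\mu$, where $0<g\le1$. Let $L\ge\log_2\frac{1}{g(1-\gamma)\mu_{\min}}$ be an integer larger than a suitable absolute constant. Algorithm 1 uses $O(sL^4/g)$ products of a vector with $P$ or $P^\top$, and $n\cdot\operatorname{poly}(sL/g)$ other operations. Its output has rank $O(sL)$. With probability at least $1-2^{-L}$, for all rewards, all $V^0$ and all $k$,*

$$\|V^k-V^\pi\|_\infty\le2^{O(L)}e^{-\Omega(gk/L^2)}\|V^0-V^\pi\|_\infty .$$

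The algorithm does not need to know $\mu$. Unlike deflation by QR iteration, it also needs no gap between $|\lambda_s|$ and $|\lambda_{s+1}|$.

## 5 Deflation with Unrestricted Transients

If intermediate errors may be arbitrarily large, the optimum can be found exactly. Let $|a_1|\ge\dots\ge|a_n|$ be the eigenvalues of $A$, with $a_j=0$ for $j>n$. Let $a^{[s]}$ be the largest modulus of an eigenvalue of geometric multiplicity greater than $s$, or $0$ if there is none.

**Proposition 5.1.** *The following minima over $E$ of rank at most $s$ are attained by real matrices.*

*(a) For every $P$, the minimum spectral radius of $M_E$ is $a^{[s]}$.*

*(b) If $P$ is reversible with respect to $\mu$, then for each $k\ge1$,*

$$\min_E\|M_E^k\|_\mu=\max\{|a_{sk+1}|,\,a^{[s]}\}^k .$$

For $\alpha=1$ we always have $a^{[s]}\le\gamma|\lambda_{s+1}|$, so (a) sharpens the asymptotic rate of Lee et al. to its best possible value. For a reversible chain with simple spectrum, (b) replaces $\lambda_{s+1}$ by $\lambda_{sk+1}$ when $k$ is fixed in advance. Both parts follow from Fact 1 and classical pole assignment. By Theorem 3.3(c), rates far beyond the singular-value gaps require very large transients.

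## 6 Examples

A spectral deflation matrix has its range in an $s$-dimensional invariant subspace $\mathcal U$ of $P$. If $y^\top\mathcal U=0$, then $y^\top M_E^k=y^\top A^k$. In particular, the undeflated eigenvalues of $A$ remain eigenvalues of $M_E$. Assume below that $1-\gamma\le n^{-2}$.

**Chain walk with drift.** On a circle of $n$ states, move right, stay or move left with probabilities $0.7$, $0.1$ and $0.2$. This is the Chain Walk of Lee et al. under the policy that always moves right. The chain is normal for uniform $\mu$, with eigenvalues

$$\lambda(\theta)=0.1+0.9\cos\theta+0.5\,i\sin\theta,\qquad\theta=2\pi j/n.$$

One of the indices $0\le j\le s$ is not deflated. Hence spectral deflation has spectral radius at least $1-19s^2/n^2$, for every $\alpha$.

On the other hand, $|1-\gamma\lambda(\theta)|\ge\gamma|\sin(\theta/2)|$ gives $g_j\ge\gamma j/n$. Thus $\delta_s\ge\gamma s/(64n)$ for $\alpha=1$. The number of iterations needed to halve the error falls from $\Omega(n^2/s^2)$ to $O(n/s)$.

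**Deterministic cycle.** With $\alpha=1$, spectral deflation needs $\Omega(1/(1-\gamma))$ iterations to halve the error. The same calculation shows that Theorem 3.3 needs $O(n/s)$, uniformly in $\gamma$.

**Corridor.** Let state $x$ move to $x-1$ for $1\le x<n$, let state $0$ be absorbing, and take $\alpha=1$. Here $\lambda_2=0$, so spectral deflation has asymptotic rate zero. However, $\mathcal U=\operatorname{span}(\mathbf 1,e_{n-s+1},\dots,e_{n-1})$, and $y=e_{n-s}-e_0$ shows that $\|M_E^k\|_\infty\ge\gamma^k$ for all $k<n-s$. Zeroing the rows of $A$ at multiples of $\lceil n/s\rceil$ instead terminates in $\lceil n/s\rceil$ steps. By Theorem 3.3(b), $\delta_s\ge1/\lceil n/s\rceil$, so part (a) recovers this speedup.

## 7 Conclusion

The best stable rate of rank-$s$ DDVI is governed by the gap $\delta_s$, and hence by the small singular values of $I-\gamma\mathcal P^\pi$. A feedback construction attains it for every Markov chain, up to absolute constants.

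Our results concern policy evaluation only. It remains open whether the factor two in the rank in Corollary 3.5 is necessary, and whether a dimension-free analogue holds directly in the supremum norm.

## A Prior Works

**Acceleration of VI.** The closest work is Lee et al. (2025), which introduced the iteration studied here. Kolarijani et al. (2025) and D. Lee (2026) analyze rank-one corrections along the constant vector, including for control. Other approaches use Anderson mixing (Geist and Scherrer, 2018), momentum (Goyal and Grand-Clément, 2022), anchoring (Lee and Ryu, 2023) or a surrogate model (De La Vega and Farahmand, 2026). We know of no earlier dimension-free characterization of the best rank-$s$ splitting.

Our lower bounds apply to DDVI with a fixed $E$. They do not apply to Krylov methods, or to the nearly-linear-time solvers of Cohen et al. (2018), which read and sparsify the matrix.

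**Singular values.** Chatterjee (2023) showed that $\sigma_2(I-P)$ governs empirical averages of nonreversible chains. The numbers $g_s$ are its discounted, higher-order analogues. The role of small singular values in restarted Krylov methods is studied by Simoncini (2000). Theorem 3.4 is a diamagnetic-type inequality, related in spirit to the higher-order Cheeger inequalities of Lange et al. (2015).

**Resolvent estimates and stabilization.** Without deflation, the continuous-time counterpart of Theorem 3.3(a) is Wei's (2021) quantitative Gearhart–Prüss theorem. Lemma 3.2 combines three known ideas:

- a time cutoff converts a resolvent bound into observability (Burq and Zworski, 2004; Miller, 2005);
- weak observability gives stabilizability (Trélat et al., 2020);
- a long finite horizon gives a stable feedback (Grüne and Rantzer, 2008).

Those works take the inputs or measurements as given. Lemma 3.1 constructs them with exactly $s$ rows. Its frame-alignment step is the parallel transport used for Wannier functions (Marzari and Vanderbilt, 1997). The matrix fact behind Proposition 5.1 is classical; see Zaballa (1991).

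## B Proofs of Theoretical Results

We work in Euclidean coordinates and abbreviate $zI-X$ to $z-X$.

### B.1 Proof of Lemma 3.1

Note that $\delta\le2$. Set $N=\lceil57/\delta\rceil\le59/\delta$, $m=8N$ and $z_j=e^{i\pi j/N}$.

**Step 1: aligned frames.** For $0\le j\le N$, let the columns of $\Phi_j\in\mathbb C^{n\times s}$ be orthonormal right singular vectors of $z_j-X$ for its $s$ smallest singular values. Choose $\Phi_0$ and $\Phi_N$ real. For every $f$,

$$d_j:=\|f-\Phi_j\Phi_j^*f\|\le\|(z_j-X)f\|/\delta.\tag{2}$$

For $j=0,1,\dots,N-1$ in turn, multiply $\Phi_{j+1}$ on the right by a unitary matrix so that $S=\Phi_j^*\Phi_{j+1}$ is positive semidefinite. The polar decomposition makes this possible, and (2) is unaffected.

With $a=\Phi_j^*f$ and $b=\Phi_{j+1}^*f$, we have $\|a-Sb\|\le d_{j+1}$ and $\|b-Sa\|\le d_j$. Therefore

$$\|a-b\|\le\|(I+S)(a-b)\|\le d_j+d_{j+1}.$$

The last frame is now a real frame times $e^{iH}$, for some Hermitian $H$ with $\|H\|\le\pi$. Replace each $\Phi_j$ by $\Phi_je^{-ijH/N}$. Both end frames are then real, and

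$$\|\Phi_{j+1}^*f-\Phi_j^*f\|\le d_j+d_{j+1}+\tfrac\pi N\|f\|.\tag{3}$$

Set $\Phi_{-j}=\overline{\Phi_j}$. Since $X$ is real, (2) and (3) hold for all $j$ modulo $2N$.

**Step 2: smoothing.** For $|w|=1$, let $\Phi(w)=\Phi_j$, where $z_j$ is the grid point nearest to $w$. Let

$$\Psi(z)=\sum_{|t|<m}\psi_tz^t$$

be the convolution of $\Phi(\cdot)^*$ with the Fejér kernel $\sin^2(m\theta/2)/(m\sin^2(\theta/2))$. Then $\|\Psi(z)\|\le1$ on the circle. The $s\times n$ coefficients $\psi_t$ are real, because $\Phi(\bar w)=\overline{\Phi(w)}$ almost everywhere. The kernel is at most $\pi^2/(m\theta^2)$, so its normalized mass outside $|\theta|\le\pi/N$ is at most $N/m=1/8$.

Fix $z$ and $f$, put $e=\|(z-X)f\|$, and let $z_j$ be nearest to $z$. By (2),

$$\delta d_j\le e+\tfrac{\pi}{2N}\|f\|,\qquad\delta d_{j\pm1}\le e+\tfrac{3\pi}{2N}\|f\|.$$

Within angle $\pi/N$ of $z$, only the frames $\Phi_j$ and $\Phi_{j\pm1}$ occur. Using $\|\Phi_j^*f\|\ge\|f\|-d_j$ and (3), we obtain

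$$\|f\|\ge\|\Psi(z)f\|\ge\Big(1-\frac{5\pi}{2N\delta}-\frac\pi N-\frac14\Big)\|f\|-\frac{3e}\delta\ge\frac12\|f\|-me.\tag{4}$$

The last step uses $\delta\le2$ and $N\delta\ge57>18\pi$.

**Step 3: substituting $X$ for $z$.** Write $p(w)=w^m\Psi(w)=\sum_{0\le t<2m}p_tw^t$, and define the real $s\times n$ matrix

$$C=\sum_tp_tX^t.$$

For fixed $z$, expand $(p(w)-p(z))/(w-z)=\sum_{0\le k<2m}\Delta_kw^k$. Then

$$C-p(z)=\sum_k\Delta_kX^k(X-z).$$

Since $\|p\|\le1$ on the circle, Bernstein's inequality gives $\|p'\|\le2m$ on the closed disc. At $w=ze^{i\theta}$ with $|\theta|\le\pi$, the divided difference therefore has norm at most $\min\{2m,\pi/|\theta|\}$. For a unit vector $u\in\mathbb C^s$, Parseval's identity yields

$$\sum_k\|u^*\Delta_k\|^2\le\frac1\pi\int_0^\infty\min\{2m,\pi/\theta\}^2\,d\theta=4m.$$

By Cauchy–Schwarz, $\sum_k\|u^*\Delta_k\|\le\sqrt{2m\cdot4m}\le3m$. As $\|X^k\|\le1$, it follows that $\|Cf-p(z)f\|\le3me$. Together with (4), this proves (1) with $\Lambda=4m=32N\le1900/\delta$. ∎

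### B.2 Proof of Lemma 3.2

**Step 1: observability.** Let $X=A^\top$, and define

$$\mathcal Of=h^{-1/2}(CX^tf)_{h\le t<2h}.$$

Take a finitely supported real sequence $(w_t)$ that vanishes for $t\le0$, and put $y(z)=\sum_tw_tz^{-t}X^tf$. Then

$$(z-X)y(z)=\sum_t(w_t-w_{t-1})z^{1-t}X^tf.$$

Apply (1) to $y(z)$ and take $L^2$ norms over the circle. With $Y=(\sum_tw_t^2\|X^tf\|^2)^{1/2}$, Parseval's identity gives

$$\Big|\Big(\sum_tw_t^2\|CX^tf\|^2\Big)^{1/2}-Y\Big|\le\frac Y2+\Lambda\Big(\sum_t(w_t-w_{t-1})^2\Big)^{1/2}\|f\|.$$

First let $w$ equal $1$ on $[h,2h]$ and fall linearly to zero at $0$ and $3h$. Then $Y\le\sqrt{3h}\,\|f\|$, and the squared increments sum to $2/h$.

Next let $w_t=\sin(\pi(t-h)/h)$ on $[h,2h]$ and zero elsewhere. Then $Y\ge\sqrt{h/2}\,\|X^{2h}f\|$, and the squared increments sum to at most $\pi^2/h$.

Since $h=36\Lambda$, these two choices give, respectively,

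$$\|\mathcal Of\|\le3\|f\|,\qquad\|X^{2h}f\|\le\tfrac14\|f\|+3\|\mathcal Of\|.\tag{5}$$

**Step 2: bounded control cost.** We have $\mathcal O^\top v=\sum_{0\le t<h}A^tBv_t$. By the first inequality in (5), every trajectory satisfies

$$\|x_k\|\le\|x_t\|+3\Big(\sum_{t\le j<k}\|u_j\|^2\Big)^{1/2}\qquad\text{if }0\le k-t\le h.\tag{6}$$

Let $\|x\|=1$. The second inequality in (5) bounds $\langle A^{2h}x,f\rangle$ by the support function of the compact convex set

$$\{y-\mathcal O^\top v:\ \|y\|\le\tfrac14,\ \|v\|\le3\}.$$

Hence $A^{2h}x$ belongs to that set, and some $v$ with $\|v\|\le3$ has $\|A^{2h}x+\mathcal O^\top v\|\le\frac14$.

Use zero input for $h$ steps, and then $u_{2h-1-t}=v_t$ for $0\le t<h$. By (6), the states in this block have norm at most $10$, and $\|x_{2h}\|\le\frac14$. The block costs at most $4(200+9)=836$. On repetition, the weights grow by a factor $4$ per block while the squared norms shrink by $16$. Summing over blocks and rescaling,

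$$J_j(x)\le\tfrac43\cdot836\,\|x\|^2\le D\|x\|^2\qquad\text{for all }j\text{ and }x.$$

**Step 3: a stationary feedback.** Each minimization is a strictly convex least-squares problem, so $F$ is linear. Along the optimal trajectory for $J_K(x)$, put $b_t=2^{t/h}J_{K-t}(x_t)$. For $t<K$,

$$b_t-b_{t+1}\ge2^{t/h}\|x_t\|^2/h\ge b_t/(Dh).$$

Therefore $2^{K/h}\|x_K\|^2/h=b_K\le De^{-K/(Dh)}\|x\|^2$. Continuing optimally from $x_K$ and using the choice of $K$,

$$J_{K+1}(x)\le J_K(x)+D\,2^{K/h}\|x_K\|^2\le J_K(x)+\frac{\|x\|^2}{2h}.$$

Let $M=A+BF$. Dynamic programming gives $J_{K+1}(x)=\|x\|^2/h+\|Fx\|^2+2^{1/h}J_K(Mx)$. Hence

$$J_K(x)\ge\frac{\|x\|^2}{2h}+\|Fx\|^2+2^{1/h}J_K(Mx).$$

Now let $\|x\|=1$, $x_t=M^tx$ and $u_t=Fx_t$. Telescoping gives

$$\sum_{t\ge0}2^{t/h}\Big(\frac{\|x_t\|^2}{2h}+\|u_t\|^2\Big)\le D.$$

If $k\ge h$, some $t\in[k-h,k-1]$ has $\|x_t\|^2\le2D\,2^{-(k-h)/h}$. Also $\sum_{j\ge t}\|u_j\|^2\le D\,2^{-(k-h)/h}$. By (6),

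$$\|x_k\|\le(\sqrt2+3)\sqrt{2D}\;2^{-k/(2h)}\le220\cdot2^{-k/(2h)}.$$

If $k<h$, then (6) with $t=0$ gives $\|x_k\|\le1+3\sqrt D$, which satisfies the same bound. ∎

### B.3 Proof of Theorem 3.3

**(a)** Transposition preserves singular values, so $\delta_s(A^\top)=\delta_s$. This number is positive because $A$ has spectral radius less than one. Lemmas 3.1 and 3.2 give a real $M$ with $\operatorname{rank}(A-M)\le s$ and

$$\|M^k\|\le220\cdot2^{-\delta_sk/(72\cdot1900)}.$$

In particular $I-M$ is invertible, and Fact 1 supplies $E$.

**(b)** Let $M=M_E$, and let $z$ attain the minimum defining $\delta_s$. On some subspace of dimension $s+1$ we have $\|(z-A)f\|\le\delta_s\|f\|$. This subspace meets $\ker(A-M)$ in a unit vector $f$, so $\|(z-M)f\|\le\delta_s$. If $\sum_k\|M^k\|$ is finite, the Neumann series gives

$$\sum_k\|M^k\|\ge\|(z-M)^{-1}\|\ge1/\delta_s.$$

**(c)** This argument applies to any contraction $A$ and any $M$ with $\operatorname{rank}(A-M)\le s$. Let $z$ attain $\delta_{sL}$, put $\theta=1-\varrho$, and define

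$$R(X)=\theta z\big((1+\theta)z-X\big)^{-1}=\sum_{k\ge0}\theta(1+\theta)^{-k-1}\bar z^kX^k.$$

Expanding the $L$-th power of this series gives

$$\|R(M)^L\|\le\Gamma\Big(\frac{\theta}{1+\theta-\varrho}\Big)^L=\Gamma2^{-L}\le\frac12.$$

By the resolvent identity, $R(A)-R(M)$ has rank at most $s$. Hence $R(A)^L-R(M)^L$ has rank at most $sL$, and its kernel contains a unit vector $f$ with $\|(z-A)f\|\le\delta_{sL}$.

We have $\|R(A)\|\le1$ and $\|f-R(A)f\|\le\delta_{sL}/\theta$. Therefore

$$\tfrac12\le\|f-R(A)^Lf\|\le L\,\delta_{sL}/\theta.\qquad∎$$

### B.4 Proof of Theorem 3.4 and Corollary 3.5

The upper bound follows by taking $z=1$, since $I-A=\alpha(I-\gamma P)$.

For the lower bound, let $z$ attain $\delta_s$ and put $r=s+1$. Let $Q$ be the orthogonal projection onto the $r$ lowest right singular vectors of $z-A$. Then $\|(A^t-z^t)Q\|\le t\delta_s$, so

$$|\operatorname{tr}(A^tQ)|\ge r(1-t\delta_s).$$

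We now remove the phases from $Q$. Set $p_x=\sqrt{Q_{xx}}$ and

$$Y_{xy}=\frac{|Q_{xy}|^2}{p_xp_y},$$

with $Y_{xy}=0$ when $p_xp_y=0$. The Schur product theorem shows that $Y$ is positive semidefinite. Also $\operatorname{tr}Y=\|p\|^2=r$, and $Q^2=Q$ gives $Yp=p$. Since $Y$ is nonnegative and $p$ is positive on its support, $\|Y\|=1$.

The entries of $A^t$ are nonnegative, so Cauchy–Schwarz yields

$$|\operatorname{tr}(A^tQ)|^2\le\Big(\sum_{x,y}(A^t)_{xy}\sqrt{Y_{xy}\,p_xp_y}\Big)^2\le\operatorname{tr}(A^tY)\,p^\top A^tp\le r\operatorname{tr}(A^tY).$$

Thus $\operatorname{tr}(A^tY)\ge r(1-2t\delta_s)$. For $S=\frac1h\sum_{0\le t<h}A^t$, averaging gives

$$\operatorname{tr}(SY)\ge r\big(1-(h-1)\delta_s\big).\tag{7}$$

Let $j=\lceil s/2\rceil\le r/2$ and $h=\lceil8/(\alpha g_j)\rceil$. Let $\Pi$ project onto the $j$ lowest right singular vectors of $I-A$. From $\|(I-A)S\|\le2/h$ we get $\|(I-\Pi)S\|\le2/(h\alpha g_j)\le\frac14$. Hence

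$$\operatorname{tr}(SY)\le j\|SY\|+\|(I-\Pi)S\|\operatorname{tr}Y\le\tfrac34r.$$

Comparing with (7) gives $(h-1)\delta_s\ge\frac14$, so $\delta_s\ge\alpha g_j/32$.

For the corollary, apply both theorems at rank $2s-1$ and convert norms. If $2s-1\ge n$, take $E=P$, for which $M_E=0$. ∎

### B.5 Proof of Theorem 4.1

We use the following Gaussian case of the matrix deviation inequality.

**Fact 2** (Liaw et al., 2017). *Let $G$ be a $q\times n$ standard Gaussian matrix, $\xi$ a standard Gaussian vector, and $\mathcal T$ a symmetric subset of the unit ball of $\mathbb R^n$. With probability at least $1-2e^{-u^2}$,*

$$\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt q\,\|x\|\big|\le c_0\Big(\mathbb E\sup_{x\in\mathcal T}\langle\xi,x\rangle+u\Big),$$

*where $c_0$ is an absolute constant.*

**Step 1: changing the weight.** Since $n\le2^L$, we have $\mathbf 1^\top\bar A^{4hL}\le\mathbf 1^\top$, and therefore $\nu^\top\bar A\le\nu^\top$. So $\bar A$ is a contraction in $\|\cdot\|_\nu$. For $L$ above an absolute constant, $\nu\ge\mathbf 1$ and $\sum_x\nu(x)\le4hLn\le2^{3L}$. The operator norms for $\mu$ and $\nu$ thus differ by a factor of at most $2^{2L}$.

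Theorems 3.3(a) and 3.4 give a perturbation $M_0$ of $A$, of rank at most $2s$, with $\|M_0^k\|_\nu\le220\cdot2^{2L}e^{-\Omega(gk)}$. (If $2s\ge n$, take $M_0=0$.) Put $s_1=6sL$, and let $X=\bar A^\top$ in the $\nu$-coordinates. If $s_1<n$, the proof of Theorem 3.3(c), applied to $\bar A$ and $\beta M_0$, gives $\delta_{s_1}(X)=\Omega(g/L)$.

**Step 2: a Frobenius bound.** Let $R_z=\ell^{-1}((1+\ell^{-1})z-X)^{-1}$. Then $\|R_z\|\le1$ and $\|(z-X)R_z\|\le2/\ell$. We claim that

$$\|X^\ell R_z\|_F\le9\sqrt{s_1}\qquad\text{for all }|z|=1.\tag{8}$$

This is immediate if $s_1\ge n$. Otherwise Lemma 3.1 gives a $\Lambda_1$-detector $C_1$ for $X$, with $s_1$ rows and $\Lambda_1=O(L/g)$. Put $h_1=36\Lambda_1$, and choose $c_1$ so that $\ell\ge2h_1L$.

By (1), $\|C_1R_z\|\le2$. Since $R_z$ commutes with $X$, we get $\|C_1X^tR_z\|_F\le2\sqrt{s_1}$ for every $t$. Applying (5) column by column gives

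$$\|X^{t+2h_1}R_z\|_F\le\tfrac14\|X^tR_z\|_F+6\sqrt{s_1}.$$

After $L$ iterations the norm is at most $4^{-L}\sqrt n+8\sqrt{s_1}$, which proves (8).

**Step 3: the random block is a detector.** Take an $\ell^{-1}$-net of the circle with $O(\ell)=2^{O(L)}$ points. At each net point $w$, apply Fact 2 with $u^2=O(L)$ to

$$\mathcal T=\{\operatorname{Re}(X^\ell R_wy):y\in\mathbb C^n,\ \|y\|\le1\}.$$

This set also contains the imaginary parts, and its Gaussian width is at most $\|X^\ell R_w\|_F$. By (8) and a union bound, if $c_2$ is large enough, then with probability at least $1-2^{-L}$,

$$\big|\|CR_wy\|-\|X^\ell R_wy\|\big|\le\tfrac14\|y\|$$

for all net points $w$ and all $y$.

Given $z$ and $f$, put $e=\|(z-X)f\|$, choose a net point with $|w-z|\le1/\ell$, and set $y=R_w^{-1}f$. Then $\|y\|\le2\|f\|+\ell e$ and $\big|\|X^\ell f\|-\|f\|\big|\le\ell e$. So $C$ is a $2\ell$-detector for $X$. Lemma 3.2 gives $\|(\beta M)^k\|_\nu\le220\beta^{2k}$, that is,

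$$\|M^k\|_\nu\le220\beta^k.$$

**Step 4: truncation.** Let $Z=(I-A)^{-1}(A-M)M^p$. The returned $E$ satisfies

$$(I-\gamma E)(I-M)=(I-A)(I+Z).$$

Since $\|(I-A)^{-1}\|_\infty\le2^L$, we have $\|Z\|_\nu\le2^{O(L)}\beta^p$. For large $c_3$, it follows that $I-\gamma E$ is invertible, that $I-M_E=(I-M)(I+Z)^{-1}$, and that $\|M_E-M\|_\nu\le(1-\beta)/440$. Expanding the powers of $M+(M_E-M)$ gives

$$\|M_E^k\|_\nu\le220\big(\beta+220\|M_E-M\|_\nu\big)^k\le220\Big(\frac{1+\beta}2\Big)^k.$$

As $1-\beta=\Omega(g/L^2)$ and $\|f\|_\infty\le\|f\|_\nu\le2^{3L/2}\|f\|_\infty$, the error bound follows.

**Step 5: cost.** Here $h=O(L^2/g)$, and both $K$ and $p$ are $O(L^3/g)$. The normal equations in Lemma 3.2 have $O(qK)$ unknowns, and their matrix is formed from the blocks $\bar A^tB$ with $t\le K$. Solving them expresses $F^\top$ as $\sum_{t\le K+1}(\bar A^\top)^tW_t$, where the columns of each $W_t$ are known combinations of the columns of those blocks. Horner's rule evaluates this sum with $O(qK)$ products.

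Computing $\nu$, $C$, $B$ and $F\sum_{t<p}M^t$ takes $O(hL+q(h+p))$ further products. The total is $O(sL^4/g)$. All remaining work is dense algebra on $\operatorname{poly}(qK)$ vectors of length $n$. ∎

### B.6 Proof of Proposition 5.1

By Fact 1, we optimize over $M$ with $\operatorname{rank}(A-M)\le s$. The matrices constructed below have spectral radius less than one, so each corresponds to a valid $E$.

**(a)** An eigenspace of $A$ of dimension greater than $s$ meets $\ker(A-M)$. Hence the spectral radius of $M$ is at least $a^{[s]}$.

Conversely, put $A$ in rational canonical form over $\mathbb R$, with companion blocks for invariant factors $p_1,p_2,\dots$ satisfying $p_{i+1}\mid p_i$. A rank-one change makes a companion block nilpotent. Make this change in the first $s$ blocks. The eigenvalues of any remaining blocks are the roots of $p_{s+1}$, which are exactly the eigenvalues of geometric multiplicity greater than $s$.

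**(b)** Now $A$ is symmetric. Since $A^k-M^k$ has rank at most $sk$, the Eckart–Young theorem gives $\|M^k\|\ge|a_{sk+1}|^k$. Part (a) gives $\|M^k\|\ge(a^{[s]})^k$.

Conversely, let $\theta=\max\{|a_{sk+1}|,a^{[s]}\}$. At most $sk$ eigenvalues have modulus greater than $\theta$, and each has multiplicity at most $s$. List orthonormal eigenvectors for them, with equal eigenvalues adjacent, and deal these cyclically into $s$ groups.

Each group has at most $k$ members, with distinct eigenvalues. On its span, $A$ is therefore similar to a companion matrix, and a rank-one change makes its $k$-th power zero. Leave $A$ unchanged on the orthogonal complement of all the groups. The resulting $M$ satisfies $\|M^k\|\le\theta^k$. ∎
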